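\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{Loss Tomography from Known Topologies to Arbitrary Unknown Topologies with Bursty Links}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Loss tomography usually relies on a known or tree-shaped topology, and treats bursty loss as a departure from its model. This paper shows that burstiness can replace the assumptions on the topology. All paths are probed together by independent trains of closely spaced probes. The links are independent of one another, and the routing is arbitrary and unknown. Suppose that each path has at most $k$ links, passes the first probe of a train together with any given later one with probability at least $\gamma$, and has conditional probability at most $1/(16k^2)$ of losing a probe next to one that it passed. Suppose also that every link has loss rate at least $\varepsilon$. We give an algorithm that recovers the routing matrix exactly, and all loss rates to within $\varepsilon$, from $k^{O(\log(1/\gamma))}(\tau/\varepsilon)^2\log(2p\tau)$ trains, where $p$ is the number of paths and $\tau$ is the length of a train. Loss rates are measured across a train, and are the ordinary ones when a link forgets its state in that time. For every fixed $\gamma$ the running time is polynomial, however heavy the loss, and the exponent of $k$ is optimal up to a constant factor. The proof rests on an inequality for sparse signed measures under correlated erasures.
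\end{abstract}

\section{Introduction}

Loss tomography infers the loss rates of the links inside a network from the fate of probes sent across it. On a multicast tree the problem is well understood, since the joint losses of pairs of receivers determine both the loss rates \cite{CDHT99} and the tree \cite{DHPT02}. Zhu and Deng \cite{ZD11} carried likelihood estimation from a tree to a known network of trees that share subtrees. They also raised a practical question: how many probes are needed to find the loss rate of a link? In their simulations the answer depended on the background traffic, which need not produce Bernoulli losses, and they suggested more intense probing as a partial remedy.

We answer this question for intense probing, with no parametric model of the traffic and no knowledge of the topology. Paths may meet, separate and meet again in any way.

The obstacle in such a network is masking. If each path loses a fixed fraction of its probes, many links of a large network are failing at any moment. A failing link is then rarely seen alone, and some of the paths through it are usually down for another reason. One can wait until a group of paths is free of other losses, but the wait grows exponentially with the size of the group. One can also combine many small groups by inclusion and exclusion, but this amplifies the sampling error.

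Closely spaced probes change the problem in one useful way. When a burst begins, the preceding probe shows which paths were already down. The link is still partly hidden, but the mask is now known. The mask has strong correlations, produced by the same unknown topology. We prove that it destroys only a polynomial amount of information, whatever those correlations are.

\subsection{Contribution and Paper Organization}

The results are proved under the following assumptions, stated precisely in Section \ref{sec:notation}. Links are independent, simultaneous probes see the same link states, and trains are independent. A path has at most $k$ links, passes the first and any given later probe of a train with probability at least $\gamma$, and changes slowly from one probe to the next. There are four contributions.

\begin{enumerate}
\item A mask formed by independent link failures, which spares each path with probability at least $\gamma$, reduces the expected $\ell_1$ norm of a signed measure with $d$ atoms by a factor of at most $d^{O(\log(1/\gamma))}$ (Theorem \ref{thm:mask}). The bound does not depend on how the links overlap.
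\item If every loss rate is at least $\varepsilon$, the routing matrix and the loss rates can be recovered in polynomial time for each fixed $\gamma$ (Theorem \ref{thm:main}). The number of trains is logarithmic in the number of paths, and the required probe spacing does not depend on that number. With known routing, no lower bound on the loss rates is needed.
\item On some networks satisfying the same assumptions, every estimator needs $k^{\Omega(\log(1/\gamma))}$ trains as $\gamma\to0$ (Theorem \ref{thm:lower}). This matches the exponent of the upper bound up to a constant factor.
\item For two-state Markov links with bounded relaxation rates, the requirements on the trains can always be met within one stream of probes, by a choice of spacing (Corollary \ref{cor:markov}).
\end{enumerate}

The slow-change assumption is a real restriction. If losses are independent from probe to probe, it holds only when path loss rates are at most $1/(16k^2)$. No claim is made for memoryless losses heavier than that.

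Section \ref{sec:form} reviews earlier work and introduces the model and the statistics. Section \ref{sec:mask} proves the masking inequality. Section \ref{sec:local} builds an estimator for a small group of paths, and Section \ref{sec:solution} assembles the solution for the whole network. Section \ref{sec:stat} gives the lower bound and treats Markov traffic. Section \ref{sec:conclusion} concludes.

\section{Related Works and Problem Formulation}
\label{sec:form}

\subsection{Related Works}

C\'aceres \emph{et al.} \cite{CDHT99} derived the maximum likelihood estimator for a multicast tree. Bu \emph{et al.} \cite{BDPT02} treated known collections of trees, and the likelihood of trees with shared subtrees was analysed in \cite{ZD11,DLZL16}. Temporal dependence has been studied as a quantity to be measured. Sommers \emph{et al.} \cite{SBDR05} used adjacent probes to measure loss episodes on a path, and Arya \emph{et al.} \cite{ADV07} estimated temporal loss characteristics on a tree.

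For arbitrary known routing, Nguyen and Thiran \cite{NT07} showed that simultaneous Boolean measurements identify the link probabilities. For arbitrary unknown routing, Lin \emph{et al.} \cite{LHWCP19} and Smith \emph{et al.} \cite{SJSB20} recover the sets of paths that share a link by inversion over all subsets of the paths. The exact forms of these methods are exponential in the number of paths. Chakrabarty and Huang \cite{CH12} reconstruct the underlying coverage function in polynomial time from exact values. A single simultaneous probe is also a sample from a noisy-OR network. The algorithms of \cite{KM98,AGMR16} for such networks need structural or randomness assumptions on the connections.

The work closest to our inequality is on population recovery, introduced by Dvir \emph{et al.} \cite{DRWY12}. Suppose that each coordinate of a random string is kept independently with probability $\gamma$. Moitra and Saks \cite{MS13} recover the distribution of the string in polynomial time, with no bound on its support. The exponent is then necessarily of order at least $1/\gamma$ \cite{PSW17}. For a support of size $d$, Wigderson and Yehudayoff \cite{WY12} use only marginals of logarithmic order, at a cost $d^{O(\log d)}$. For independent bit flips this cost was reduced by Lovett and Zhang \cite{LZ15}, and made polynomial by De, Saks and Tang \cite{DST16}. The polynomial bounds in these papers use independent noise on the coordinates, which shared links rule out.

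Three ideas below are borrowed. Lemma \ref{lem:light} extends to correlated masks the unbiased estimator obtained by inverting independent erasures \cite{DRWY12}. Adding one coordinate at a time to a list of candidates comes from \cite{DRWY12,CH12}. The lower bound uses the standard comparison of even and odd subsets.

\subsection{Notation}
\label{sec:notation}

The paths are numbered $1,\dots,p$, and $[j]=\{1,\dots,j\}$. Let $E$ be a finite set of links. The \emph{footprint} $R(e)\subseteq[p]$ of link $e$ is the nonempty set of paths that use it. Links with equal footprints cannot be separated from end to end and are counted as one link, so the footprints are distinct. They are the columns of the routing matrix. Recovering the topology means recovering the set of footprints.

A \emph{train} consists of slots $0,1,\dots,\tau$, with $\tau\ge1$, and every path is probed in every slot. Let $X_e(t)=1$ if link $e$ passes the probes of slot $t$, and $X_e(t)=0$ if it drops them. The vectors $(X_e(0),\dots,X_e(\tau))$ are independent over $e$, and each has its own unknown law. In slot $t$ we observe the set of paths that lose their probe,
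\[
Y_t=\bigcup_{e:\,X_e(t)=0}R(e).
\]
The data consist of $n$ independent and identically distributed trains. The \emph{loss rate} of link $e$ is
\[
\theta_e=P\big(X_e(\tau)=0\mid X_e(0)=1\big).
\]
If the link forgets its initial state during a train, this is its ordinary loss probability. Corollary \ref{cor:markov} accounts for the difference for Markov links.

Fix an integer $k\ge2$ and numbers $\gamma\in(0,1/2]$ and $\varepsilon\in(0,1)$, all known to the estimator. We use three conditions.
\begin{itemize}
\item[(C1)] Each path has at most $k$ links. For every $t$, it passes in both slots $0$ and $t$ with probability at least $\gamma$.
\item[(C2)] For each path and all slots $s,t$ with $|s-t|=1$, the probability that the path loses in slot $s$, given that it passes in slots $0$ and $t$, is at most $1/(16k^2)$.
\item[(C3)] Each link has $\theta_e\ge\varepsilon$.
\end{itemize}

For a set $T$ of slots, and for $|s-t|=1$, define
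\begin{align*}
\nu_e(T)&=-\ln P\big(X_e(u)=1\text{ for all }u\in T\big),\\
a_e(s,t)&=\nu_e(\{0,t,s\})-\nu_e(\{0,t\})\ \ge0,\\
w_e&=\nu_e(\{0,\tau\})-\nu_e(\{0\})=-\ln(1-\theta_e).
\end{align*}
Since the links are independent, (C1) and (C2) give, for every path $i$,
\begin{equation}
\sum_{e:\,i\in R(e)}\nu_e(\{0,t\})\le\ln\frac1\gamma,\qquad
\sum_{e:\,i\in R(e)}a_e(s,t)\le-\ln\Big(1-\frac1{16k^2}\Big)\le\frac1{15k^2}.
\label{eq:load}
\end{equation}

\subsection{Link Unions and Masked Views}

\subsubsection{Link Unions}
Fix a set $I$ of paths. For real functions $f,g$ on the subsets of $I$, put
\[
(f*g)(U)=\sum_{S\cup S'=U}f(S)g(S').
\]
Let $\delta_S$ be the function equal to $1$ at $S$ and $0$ elsewhere. The product $*$ is commutative and associative, has unit $\delta_\emptyset$, and satisfies $\|f*g\|_1\le\|f\|_1\|g\|_1$. Powers and exponentials of functions refer to this product. If $f$ and $g$ are the laws of two independent random sets, $f*g$ is the law of their union.

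\begin{definition}
A \emph{link union} on $I$, with finite weights $v_e\ge0$, is the union of the sets $R(e)\cap I$ over a random set of links that contains each $e$ independently with probability $1-e^{-v_e}$. Its \emph{load} is $\max_{i\in I}\sum_{e:\,i\in R(e)}v_e$.
\end{definition}

The function $\delta_\emptyset-\delta_S$ is idempotent, so for every real $v$,
\begin{equation}
\exp\big(v(\delta_S-\delta_\emptyset)\big)=e^{-v}\delta_\emptyset+(1-e^{-v})\delta_S.
\label{eq:onelink}
\end{equation}
Hence a link union has law $\exp\big(\sum_ev_e(\delta_{R(e)\cap I}-\delta_\emptyset)\big)$.

\subsubsection{Masked Views}
For $|s-t|=1$, the \emph{masked view} $(I,s,t)$ of a train is the observable pair
\[
Z=(Y_0\cup Y_t)\cap I,\qquad U=Z\cup(Y_s\cap I).
\]
We call $Z$ the mask. The next lemma shows that the views separate the heavy loss from a light increment, and that the increments determine the loss rates.

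\begin{lemma}
\label{lem:view}
Assume (C1) and (C2). The view $(Z,U)$ has the law of $(Z,Z\cup W)$, where $Z$ and $W$ are independent link unions with weights $\nu_e(\{0,t\})$ and $a_e(s,t)$, respectively. Moreover,
\begin{equation}
w_e=\sum_{t=0}^{\tau-1}\big[a_e(t+1,t)-a_e(t,t+1)\big].
\label{eq:telescope}
\end{equation}
\end{lemma}

\begin{IEEEproof}
Let $A_e$ indicate that link $e$ drops in slot $0$ or slot $t$. If $A_e=0$, let $B_e=1-X_e(s)$. If $A_e=1$, draw $B_e$ afresh with $P(B_e=1)=1-e^{-a_e(s,t)}$. The conditional law of $B_e$ is the same in both cases, so all the variables $A_e$ and $B_e$ are independent. Link $e$ drops in one of the slots $0,t,s$ exactly when $A_e=1$ or $B_e=1$. Taking $W$ to be the link union defined by the $B_e$ proves the first statement.

The summand in (\ref{eq:telescope}) equals $\nu_e(\{0,t+1\})-\nu_e(\{0,t\})$, so the sum telescopes to $w_e$.
\end{IEEEproof}

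\section{Information Left by a Mask}
\label{sec:mask}

Multiplying a signed function $f$ by $\delta_Z$ merges sets that agree outside $Z$, and their values may cancel. This section bounds the cancellation. We first treat light masks, for arbitrary $f$, and then heavy masks, for sparse $f$.

\subsection{Light Masks}

\begin{lemma}
\label{lem:light}
Let $Z$ be a link union on $I$ of load at most $\ln(3/2)$. Every real function $f$ on the subsets of $I$ satisfies
\[
\max_S|f(S)|\le\Ex\|f*\delta_Z\|_1.
\]
\end{lemma}

\begin{IEEEproof}
Let $\mu$ be the law of $Z$. By (\ref{eq:onelink}), its inverse under $*$ is the signed function
\[
\mu^{-1}=\prod_e\Big(e^{v_e}\delta_\emptyset-(e^{v_e}-1)\delta_{R(e)\cap I}\Big).
\]
For any function $g$, write $g[B]=\sum_{U\supseteq B}g(U)$. The norm $\|\mu^{-1}\|_1$ can be exponential in the size of the network. Nevertheless, we claim that
\begin{equation}
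\big|\mu^{-1}[B]\big|\le1\qquad\text{for every }B\subseteq I.
\label{eq:inverse}
\end{equation}

We prove (\ref{eq:inverse}) by induction on $|B|$, simultaneously for all link unions of load at most $\ln(3/2)$. Each factor of $\mu^{-1}$ has total mass $1$, so $\mu^{-1}[\emptyset]=1$. Now let $i\in B$. Write $\mu^{-1}=g_1*g_0$, where $g_1$ is the product of the factors with $i\in R(e)$, and $g_0$ is the product of the others. The function $g_0$ is supported on sets avoiding $i$. The function $g_1$ is supported on $\emptyset$ and on sets containing $i$. Therefore
\[
\mu^{-1}[B]=\sum_{U\ni i}g_1(U)\,g_0[B\setminus U].
\]
Here $g_0$ is itself the inverse of the law of a link union of load at most $\ln(3/2)$, and $|B\setminus U|<|B|$. Thus $|g_0[B\setminus U]|\le1$ by induction. Put $x=\prod_{e:\,i\in R(e)}e^{v_e}\in[1,3/2]$, so that $g_1(\emptyset)=x$. Since $2y-1\le y^2$,
\[
\sum_{U\ni i}|g_1(U)|\le\prod_{e:\,i\in R(e)}(2e^{v_e}-1)-x\le x^2-x\le\frac34.
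\]
This proves (\ref{eq:inverse}).

For every $B\subseteq I$ we also have
\begin{equation}
\Ex\,\mu^{-1}[B\setminus Z]=(\mu*\mu^{-1})[B]=\ind\{B=\emptyset\}.
\label{eq:unbiased}
\end{equation}
Fix $S_0\subseteq I$ and define $\phi(Z,U)=\mu^{-1}[U\triangle(S_0\cup Z)]$, where $\triangle$ is the symmetric difference. Since $(S\cup Z)\triangle(S_0\cup Z)=(S\triangle S_0)\setminus Z$, identity (\ref{eq:unbiased}) gives
\[
\Ex\sum_U\phi(Z,U)\,(f*\delta_Z)(U)=\sum_Sf(S)\,\Ex\,\phi(Z,S\cup Z)=f(S_0).
\]
The lemma follows because $|\phi|\le1$.
\end{IEEEproof}

\subsection{Heavy Masks}

A heavy mask is a union of independent light ones. Once a light mask is fixed, applying it cannot enlarge the support of $f$. So Lemma \ref{lem:light} can be used repeatedly at the same cost each time.

\begin{theorem}
\label{thm:mask}
Let $0<\gamma<1$, let $Z$ be a link union on $I$ with $P(i\notin Z)\ge\gamma$ for every $i\in I$, and put
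\begin{equation}
q=\left\lceil\frac{\ln(1/\gamma)}{\ln(3/2)}\right\rceil.
\label{eq:q}
\end{equation}
If $f$ has at most $d$ nonzero values, then
\begin{equation}
\Ex\|f*\delta_Z\|_1\ge d^{-q}\|f\|_1
\qquad\text{and}\qquad
\Ex\|f*\delta_Z\|_2^2\ge d^{-2q-1}\|f\|_1^2.
\label{eq:mask}
\end{equation}
\end{theorem}

\begin{IEEEproof}
The weights $v_e$ of $Z$ have load at most $\ln(1/\gamma)$. Let $Z_1,\dots,Z_q$ be independent link unions with weights $v_e/q$. Each has load at most $\ln(3/2)$, and their union has the law of $Z$.

Put $f_0=f$ and $f_j=f_{j-1}*\delta_{Z_j}$. Every $f_j$ has at most $d$ nonzero values. Lemma \ref{lem:light} gives
\[
\Ex\big(\|f_j\|_1\mid Z_1,\dots,Z_{j-1}\big)\ge\max_S|f_{j-1}(S)|\ge\frac{\|f_{j-1}\|_1}{d}.
\]
Iteration yields the first inequality. The second follows from $\|f_q\|_2^2\ge\|f_q\|_1^2/d$ and Jensen's inequality.
\end{IEEEproof}

In the language of population recovery, consider two distributions with at most $d$ atoms each. Their total variation distance shrinks by a factor of at most $(2d)^q$ when the coordinates in an observed link union are erased. Independent erasures are the case in which every footprint is a single path.

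\section{Estimator for a Small Group of Paths}
\label{sec:local}

The function $\phi$ above depends on the unknown law of the mask, so it cannot serve as an estimator. We use least squares on the observed masks instead. Theorem \ref{thm:mask} enters only to bound the conditioning of that problem.

Throughout this section, $q$ is given by (\ref{eq:q}), and
\begin{equation}
d=3k^2,\qquad \rho=\frac1{4k},\qquad \lambda=d^{-2q-1}.
\label{eq:constants}
\end{equation}
Fix a view $(I,s,t)$ with $|I|\le k+1$. Suppose that we have a family $\mathcal C$ of at most $d$ subsets of $I$ that contains $\emptyset$ and every $R(e)\cap I$. The function to be estimated is
\[
\ell=\sum_ea_e(s,t)\big(\delta_{R(e)\cap I}-\delta_\emptyset\big).
\]
By Lemma \ref{lem:view}, the increment $W$ has law $\exp(\ell)$. By (\ref{eq:load}), $\|\ell\|_1\le2(k+1)/(15k^2)\le\rho$. Thus $\ell$ belongs to the convex set
\[
\mathcal K=\{f:\ f\text{ is supported on }\mathcal C,\ \|f\|_1\le\rho\}.
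\]

\subsection{Iterative Procedure}

Let $(Z_j,U_j)$, $j=1,\dots,n$, be the views of the trains. Consider $n$-tuples $g=(g_1,\dots,g_n)$ of functions on the subsets of $I$, with the Euclidean norm $\|g\|^2=n^{-1}\sum_j\|g_j\|_2^2$. Define
\[
D=(\delta_{U_j})_{j\le n},\qquad Mf=(f*\delta_{Z_j})_{j\le n}.
\]
Then $\|Mf\|\le\|f\|_1$, and the conditional mean of $D$ given the masks is $M\exp(\ell)$.

For a target accuracy $\zeta\in(0,1)$, put $\beta=\lambda\zeta/14$. Let $J$ be the least positive integer with $\rho^J\le\beta$, and define
\[
Q(f)=\sum_{h=2}^J\frac{f^{*h}}{h!}.
\]
This term accounts for several links changing in the same slot. Start from $f^{(0)}=0$. Given $f^{(r)}$, find a minimizer of
\begin{equation}
\big\|D-M\big(\delta_\emptyset+f+Q(f^{(r)})\big)\big\|^2\qquad\text{over }f\in\mathcal K.
\label{eq:iteration}
\end{equation}
Round its values toward zero to multiples of $\beta/d$, and call the result $f^{(r+1)}$. It still belongs to $\mathcal K$. After $\lceil\log_2(1/\beta)\rceil$ iterations, output the last iterate as $\hat\ell$.

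\subsection{Accuracy and Cost}

\begin{theorem}
\label{thm:local}
Assume (C1) and (C2), and let $I$ and $\mathcal C$ be as above. Then
\[
P\big(\|\hat\ell-\ell\|_1>\zeta\big)\le4d^2\exp\big(-n\lambda^2\zeta^2/400\big).
\]
The procedure runs in time polynomial in $n$, $k$ and $1/(\lambda\zeta)$.
\end{theorem}

\begin{IEEEproof}
\emph{Sampling error.} Let $\xi=D-M\exp(\ell)$. For $S,S'\in\mathcal C$, each of
\[
\langle M\delta_S,M\delta_{S'}\rangle-P(S\cup Z=S'\cup Z)
\qquad\text{and}\qquad
\langle\xi,M\delta_S\rangle
\]
is an average of $n$ independent variables of mean zero in $[-1,1]$. By Hoeffding's inequality, all of them are at most $\beta$ in absolute value, except with probability $2(d^2+d)e^{-n\beta^2/2}$. This is at most the probability in the statement. Assume from now on that all these bounds hold.

Put $\sigma=\sqrt{2/\lambda}\ge1$. For $f$ supported on $\mathcal C$, Theorem \ref{thm:mask} and $\beta\le\lambda/2$ give
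\[
\|Mf\|^2\ge\Ex\|f*\delta_Z\|_2^2-\beta\|f\|_1^2\ge\frac\lambda2\|f\|_1^2.
\]
That is,
\begin{equation}
\|f\|_1\le\sigma\|Mf\|.
\label{eq:condition}
\end{equation}
Let $\Pi$ be the orthogonal projection onto the span of the $M\delta_S$, $S\in\mathcal C$. For the same functions $f$ we have $|\langle\xi,Mf\rangle|\le\beta\|f\|_1\le\beta\sigma\|Mf\|$. Hence
\begin{equation}
\|\Pi\xi\|\le\beta\sigma.
\label{eq:noise}
\end{equation}

\emph{Contraction.} Let $f,g\in\mathcal K$. Factoring each difference $f^{*h}-g^{*h}$ gives $Q(f)-Q(g)=(f-g)*b$, where
\[
\|b\|_1\le\sum_{h\ge2}\frac{h\rho^{h-1}}{h!}=e^\rho-1.
\]
For every mask $Z$, the function $(f-g)*\delta_Z$ has at most $d$ nonzero values. Therefore
\[
\|(Q(f)-Q(g))*\delta_Z\|_2\le(e^\rho-1)\|(f-g)*\delta_Z\|_1\le\sqrt d\,(e^\rho-1)\|(f-g)*\delta_Z\|_2.
\]
By (\ref{eq:constants}), $\sqrt d\,(e^\rho-1)\le\sqrt3\,e^{1/8}/4<1/2$. Squaring and averaging over the observed masks yields
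\begin{equation}
\|M(Q(f)-Q(g))\|\le\tfrac12\|M(f-g)\|.
\label{eq:contract}
\end{equation}
The condition number $\sigma$ does not occur here. This is why the threshold in (C2) need not depend on $\gamma$.

\emph{Error of the iterates.} Let $g_J=\exp(\ell)-\delta_\emptyset-\ell-Q(\ell)$, so that $\|g_J\|_1\le\rho^J\le\beta$. Step (\ref{eq:iteration}) finds the point of $M\mathcal K$ nearest to
\[
D-M\big(\delta_\emptyset+Q(f^{(r)})\big)=M\ell+\xi+M\big(Q(\ell)-Q(f^{(r)})\big)+Mg_J.
\]
The nearest point is unchanged if $\Pi$ is applied first. Projection onto the convex set $M\mathcal K$ does not increase distances, and it fixes $M\ell$. Rounding adds an error of at most $\beta$. Thus $x_r=\|M(f^{(r)}-\ell)\|$ satisfies, by (\ref{eq:noise}) and (\ref{eq:contract}),
\[
x_{r+1}\le\tfrac12x_r+\beta\sigma+2\beta,\qquad x_0\le1.
\]
At the last iteration, $x_r\le\beta+2\beta\sigma+4\beta\le7\beta\sigma$. Now (\ref{eq:condition}) gives $\|\hat\ell-\ell\|_1\le7\beta\sigma^2=\zeta$.

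\emph{Cost.} The expansion of $Q(f)$ has at most $Jd^J$ terms. By the choice of $J$, we have $d^J\le(4k)^{2J}\le16k^2/\beta^2$. So the coefficients of (\ref{eq:iteration}) can be computed within the stated time. It is a convex quadratic program with $O(d)$ variables and linear constraints, and can be solved in polynomial time \cite{KTK80}.
\end{IEEEproof}

\section{Solution for General Networks}
\label{sec:solution}

The topology is built up one path at a time. At each stage, every weight that is needed can be found from groups of at most $k+1$ paths.

\begin{theorem}
\label{thm:main}
There are an absolute constant $C$ and an algorithm with the following property. Assume (C1)--(C3), let $0<\delta<1$, and suppose that
\begin{equation}
n\ge k^{C\ln(1/\gamma)}\,\frac{\tau^2}{\varepsilon^2}\,\ln\frac{2p\tau}{\delta}.
\label{eq:n}
\end{equation}
With probability at least $1-\delta$, the algorithm outputs exactly the set of footprints, together with estimates satisfying $|\hat\theta_e-\theta_e|\le\varepsilon$ for every link. Its running time is polynomial in $n$ and $p$. If the footprints are given, the estimates have the same guarantee without (C3).
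\end{theorem}

\begin{IEEEproof}
Put $\varepsilon'=\varepsilon/(4(k+1))$ and $\zeta=\varepsilon'/(2\tau)$. A \emph{call} on $(I,\mathcal C)$ applies Theorem \ref{thm:local} to the $2\tau$ views $(I,t+1,t)$ and $(I,t,t+1)$, and combines the results as in (\ref{eq:telescope}). If all $2\tau$ applications succeed, the call estimates
\begin{equation}
\sum_{e:\,R(e)\cap I=S}w_e
\label{eq:call}
\end{equation}
to within $\varepsilon'$ for each nonempty $S\in\mathcal C$.

Let $\mathcal F_j$ be the family of distinct nonempty sets $R(e)\cap[j]$. For nonempty $F\subseteq[j]$, put
\[
w^{(j)}(F)=\sum_{e:\,R(e)\cap[j]=F}w_e.
\]
Since $w_e\ge\theta_e\ge\varepsilon$, this weight is at least $\varepsilon$ if $F\in\mathcal F_j$, and is zero otherwise. We start from $\mathcal F_0=\emptyset$. Given $\mathcal F_{j-1}$, the only possible members of $\mathcal F_j$ are the sets $F$ and $F\cup\{j\}$ with $F\in\mathcal F_{j-1}$, and the set $\{j\}$.

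\emph{Extending a known set.} Fix $F\in\mathcal F_{j-1}$, and let $i$ be its least element. At most $k-1$ other members $F'$ of $\mathcal F_{j-1}$ contain $i$. For each of them, take the least element of $F\triangle F'$. Let $I_F$ consist of these elements and $i$. Then $|I_F|\le k$, and for every link $e$,
\begin{equation}
R(e)\cap I_F=F\cap I_F\quad\Longleftrightarrow\quad R(e)\cap[j-1]=F.
\label{eq:separate}
\end{equation}
Indeed, the left side implies that $R(e)\cap[j-1]$ is a member of $\mathcal F_{j-1}$ containing $i$. Every such member other than $F$ differs from $F$ on $I_F$.

Make a call with $I=I_F\cup\{j\}$ and
\[
\mathcal C=\big\{F'\cap I_F,\ (F'\cap I_F)\cup\{j\}\ :\ F'\in\mathcal F_{j-1}\cup\{\emptyset\}\big\}.
\]
This family contains $\emptyset$ and every $R(e)\cap I$. At most $k^2$ footprints meet $I_F$, so $|\mathcal C|\le2k^2+2\le d$. By (\ref{eq:call}) and (\ref{eq:separate}), the call estimates $w^{(j)}(F)$ and $w^{(j)}(F\cup\{j\})$ to within $\varepsilon'$. Keep each of these two sets if its estimate exceeds $\varepsilon/2$. Both decisions are correct.

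\emph{The set $\{j\}$.} A call with $I=\{j\}$ and $\mathcal C=\{\emptyset,\{j\}\}$ estimates the total weight of the links on path $j$. Subtract the estimated weights of the sets $F\cup\{j\}$ that were kept. There are at most $k$ of them, so the result is within $(k+1)\varepsilon'=\varepsilon/4$ of $w^{(j)}(\{j\})$. The threshold $\varepsilon/2$ again gives the correct decision.

If all calls succeed, induction shows that the final family is $\mathcal F_p$, which is the set of footprints. Each weight $w_e$ then has a positive estimate $\hat w_e$ with error at most $\varepsilon/4$. We output $\hat\theta_e=1-e^{-\hat w_e}$, whose error is no larger.

\emph{Probability and cost.} Consider the calls that are made when all preceding decisions are correct. They form a list that depends only on the network, and it has at most $p(pk+1)$ entries. The algorithm succeeds whenever every call on this list succeeds. The same trains can therefore be used for all calls, and the failure probability is at most
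\[
8\tau p(pk+1)d^2\exp\big(-n\lambda^2\zeta^2/400\big).
\]
Here $\lambda^{-2}=(3k^2)^{4q+2}$ and $\zeta^{-1}=8\tau(k+1)/\varepsilon$. Since $k\ge2$ and $\gamma\le1/2$, condition (\ref{eq:n}) makes this probability at most $\delta$ for a sufficiently large absolute constant $C$.

The algorithm stops if more than $k$ of the sets kept at some stage contain one path, which cannot happen when the calls succeed. So it always makes at most $p(pk+1)$ calls. Since $n$ exceeds $\tau$, $k$ and $1/(\lambda\zeta)$, the total time is polynomial in $n$ and $p$.

\emph{Known footprints.} For each footprint $F$, construct $I_F$ as above from the family $\mathcal F_p$. Make one call with $I=I_F$ and $\mathcal C=\{\emptyset\}\cup\{R(e)\cap I_F:e\in E\}$, and replace a negative estimate by zero. No threshold is used, so (C3) is not needed.
\end{IEEEproof}

The same method estimates temporal loss patterns.

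\begin{corollary}
Let the footprints be known, with at most $k$ links on each path. Let $T$ be a set of slots containing $0$ and $\tau$, and put $T_t=\{u\in T:u\le t\}\cup\{t\}$. Suppose that (C1) and (C2) hold with the slots $T_t$ in place of $0$ and $t$. Under (\ref{eq:n}), the probabilities
\[
P\big(X_e(u)=1\text{ for all }u\in T\mid X_e(0)=1\big)
\]
can all be estimated to within $\varepsilon$, with probability at least $1-\delta$, in time polynomial in $n$ and $p$.
\end{corollary}

\begin{IEEEproof}
Use the mask $\bigcup_{u\in T_t}Y_u\cap I$ and the increments $a_e(s,t)=\nu_e(T_t\cup\{s\})-\nu_e(T_t)$. Since $T_t\cup\{t+1\}=T_{t+1}\cup\{t\}$, the sum in (\ref{eq:telescope}) now equals $\nu_e(T)-\nu_e(\{0\})$. The rest of the argument is unchanged.
\end{IEEEproof}

\section{Statistical Properties of the Estimator}
\label{sec:stat}

\subsection{General Topology vs. Tree Topology}

On a tree, groups of two paths suffice \cite{DHPT02}. The path pass rates then affect the number of probes only through a fixed power. In (\ref{eq:n}), the power of $1/\gamma$ grows like $\log k$. The next theorem shows that this growth cannot be avoided on general topologies.

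\begin{theorem}
\label{thm:lower}
Let $k\ge2$, $\gamma\le1/16$, $\tau\ge16k^2/\sqrt\gamma$ and $h=\lfloor\log_2k\rfloor$. There are two networks on $h+1$ paths, with different sets of footprints, that satisfy (C1)--(C3) with $\varepsilon=1/(2k)$ and have the following property. Any procedure that identifies each of them with probability at least $2/3$ from $n$ trains needs
\[
n\ge\tfrac13(16\gamma)^{-h/2}\ge\tfrac13\,k^{\frac14\log_2(1/\gamma)-1}.
\]
\end{theorem}

\begin{IEEEproof}
Number the paths $0,1,\dots,h$. Both networks have a private link with footprint $\{j\}$ and pass probability $2\sqrt\gamma$, for each $j\in[h]$. The first network also has a link with footprint $\{0\}\cup B$ for each even subset $B\subseteq[h]$. The second has one for each odd subset. These links have pass probability $1-1/(2k)$. No path has more than $2^h\le k$ links.

A link with pass probability $\alpha$ behaves as follows. It draws a slot $c$ uniformly from $\{1,\dots,\tau\}$. It takes one state before $c$ and an independent state from $c$ onward, each passing with probability $\alpha$. Its loss rate is $1-\alpha$, so (C3) holds.

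The link passes in both slots $0$ and $t$ with probability at least $\alpha^2$. Each path therefore does so with probability at least $4\gamma(1-1/(2k))^{2k}\ge\gamma$, which gives (C1). Given that the link passes in slots $0$ and $t$, it cannot drop in slot $t-1$. It drops in slot $t+1$ with conditional probability at most $(1-\alpha)/(\alpha\tau)$. The sum of these bounds along a path is at most
\[
\frac1\tau\Big(\frac1{2\sqrt\gamma}+\frac{k}{2k-1}\Big)\le\frac1{\tau\sqrt\gamma}\le\frac1{16k^2},
\]
which gives (C2).

Couple a train of the first network with a train of the second by giving the private links the same states in both. Suppose that some private link drops throughout the train, and let $j$ be the least index of such a link. Give the link $\{0\}\cup B$ of the first network the same states as the link $\{0\}\cup(B\triangle\{j\})$ of the second. This correspondence is a bijection, and it preserves footprints outside path $j$. Path $j$ loses every probe in both networks. Hence the two trains are identical at the receivers.

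A private link passes in some slot with probability at most $4\sqrt\gamma$. The coupling therefore fails with probability at most $(4\sqrt\gamma)^h$. The laws of $n$ trains are at total variation distance at most $n(16\gamma)^{h/2}$, and the procedure requires this distance to be at least $1/3$. The last inequality of the theorem uses $h\ge\frac12\log_2k$.
\end{IEEEproof}

Take $\tau=\lceil16k^2/\sqrt\gamma\rceil$, $\varepsilon=1/(2k)$, $p=h+1$ and $\delta=1/3$. The right side of (\ref{eq:n}) is then $k^{O(\log(1/\gamma))}$. For these parameters, the optimal number of trains is therefore
\[
k^{\Theta(\log(1/\gamma))}
\]
as $\gamma\to0$, uniformly in $k\ge2$.

\subsection{Markov Background Traffic}

Conditions (C1) and (C2), and the independence of the trains, concern the probing schedule as well as the network. We verify them for the continuous-time Gilbert model. In this model, link $e$ redraws its state at the points of a Poisson process of rate $r_e$, and each new state drops probes with probability $\vartheta_e$. Every irreducible two-state Markov process has this form, with $r_e$ equal to the sum of its two transition rates.

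\begin{corollary}
\label{cor:markov}
Let the links be independent stationary Gilbert processes with $1\le r_e\le K$ and $\vartheta_e\ge\varepsilon$. Suppose that each path has at most $k$ links and pass probability at least $\alpha$, where $0<\alpha\le1/2$. Probe all paths simultaneously at spacing
\[
\Delta=\frac1{16k^2K\ln(1/\alpha)}
\]
for a total time
\[
k^{C'\ln(1/\alpha)}\,\frac{K^2}{\varepsilon^2}\,\ln^4\frac{2pK}{\varepsilon\delta},
\]
where $C'$ is a sufficiently large absolute constant. Then the footprints can be recovered exactly, and every $\vartheta_e$ to within $\varepsilon$, with probability at least $1-\delta$. The computation is polynomial in the number of probes.
\end{corollary}

\begin{IEEEproof}
The transition probabilities of link $e$ over time $u$ satisfy
\[
P_{10}(u)=\vartheta_e(1-e^{-r_eu}),\qquad
P_{01}(u)=(1-\vartheta_e)(1-e^{-r_eu}),\qquad
P_{11}(u)\ge1-\vartheta_e.
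\]
Thus (C1) holds with $\gamma=\alpha^2$. Suppose that the link passes in slots $0$ and $t$. Its conditional probabilities of dropping in slots $t+1$ and $t-1$ are, respectively,
\[
P_{10}(\Delta)\qquad\text{and}\qquad\frac{P_{10}((t-1)\Delta)\,P_{01}(\Delta)}{P_{11}(t\Delta)}.
\]
Both are at most $\vartheta_eK\Delta$. The sum of the $\vartheta_e$ along a path is at most $\ln(1/\alpha)$, so (C2) holds.

Take $\tau=\lceil\ln(2/\varepsilon)/\Delta\rceil$. Then $\theta_e=\vartheta_e(1-e^{-r_e\tau\Delta})$ is within $\varepsilon/2$ of $\vartheta_e$, and is at least $\varepsilon/2$. Let $n$ be the number of trains required by Theorem \ref{thm:main} for the parameters $\alpha^2$, $\varepsilon/2$ and $\delta/2$.

Extract $n$ trains from the stream, separated by gaps whose length is $\ln(2pkn/\delta)$ rounded up to a multiple of $\Delta$. There are at most $pk$ links. With probability at least $1-\delta/2$, every link redraws its state in every gap. Conditional on this event, the trains are independent and have their stationary law. Theorem \ref{thm:main} gives the stated guarantee. The time used is at most $n(\tau\Delta+\Delta+\ln(2pkn/\delta))$, which is within the stated bound for a sufficiently large $C'$.
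\end{IEEEproof}

\section{Conclusion}
\label{sec:conclusion}

Closely spaced probes show which paths were already down when a link changed state. Loss tomography then becomes a recovery problem with an observed mask. For independent links, we proved that such a mask costs a factor of at most $k^{O(\log(1/\gamma))}$, regardless of how the paths overlap. Under (C1)--(C3), this gives an algorithm that recovers an unknown topology together with its loss rates, in polynomial time for each fixed $\gamma$. The exponent is optimal up to a constant factor.

The argument needs the mask to be observed, because averaging over an unobserved mask destroys the sparsity used in Theorem \ref{thm:mask}. It therefore does not cover heavy losses that are independent from one probe to the next. We have also not shown that the order $k^{-2}$ in (C2) is necessary.

\end{document}
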